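\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\xs}{x^\star}
\newcommand{\norm}[1]{\| #1 \|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf From Exponential to Fixed-Time Convergence with a\\ Linear Plant in the Loop: A Frequency-Domain Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rescaling turns an exponentially stable optimization algorithm into a fixed-time one. This requires control over the velocity of the decision variable, which is lost when that variable is the output of a plant. We determine when fixed-time convergence survives. The plant is known, stable, linear, and time-invariant; it starts at rest and rolls off at least like a first-order lag. An unknown Lipschitz vector field is measured without noise at its output, which has dimension $n\ge2$. Let $\Lambda(\omega)$ be the logarithmic attenuation of the plant above frequency $\omega$. Under a right-invertibility assumption, finite-time convergence is possible if and only if the plant has no delay and $\int^\infty\Lambda^2(\omega)/(\omega^2\log\omega)\,\rmd\omega<\infty$. In that case, for any deadline, one controller works for all globally exponentially stable fields. Otherwise, every controller with locally finite energy almost surely never reaches the minimizer of a certain random strongly convex cost. We also find, up to constants, the optimal time to every accuracy under a sufficiently large input bound. For identical decoupled channels, the optimal settling time is bounded in $n$ exactly when there is no delay and the integral converges without the logarithm. A time rescaling of the Euler-discretized algorithm then suffices.
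\end{abstract}

\section{Introduction}

Continuous-time models of optimization algorithms can reach a solution exactly. Normalized gradient flows do so in finite time~\cite{cor06}, and a second scaling term makes the settling time uniform in the initial condition~\cite{garpan21}. Ozaslan and Jovanovi\'c~\cite{ozajov24} identified the principle behind these results. If $F$ is Lipschitz, satisfies a growth bound, and
\begin{equation}\label{eq.alg}
\dot x=F(x)
\end{equation}
is globally exponentially stable, then
\begin{equation}\label{eq.scaled}
\dot x=\big(\eta_1\norm{F(x)}^{-\lambda_1}+\eta_2\norm{F(x)}^{\lambda_2}\big)F(x)
\end{equation}
is fixed-time stable for all $\eta_1,\eta_2,\lambda_2>0$ and $\lambda_1\in(0,1)$. The modification uses only the value of $F$ at the current point. Extensions to classes of asymptotically stable systems appear in~\cite{gar26}.

Among the intended applications in~\cite{ozajov24} are optimization-based feedback controllers~\cite{hau24}. There, $x$ is the output of a physical plant, and $F$ can be measured only where the plant has taken $x$. Dynamics~\eqref{eq.scaled} demand ever faster corrections near the solution, while the plant attenuates fast signals.

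Existing results treat particular plants. Fixed-time stability is proved in~\cite{tankrspov24} for a gradient flow connected to a fast plant with an invertible input matrix and a quadratic cost. Extremum seeking gives fixed-time convergence to a neighborhood of the optimum~\cite{povkrs21}, exact prescribed-time convergence for static maps~\cite{yildiakrs24a}, and exponential convergence through delay and diffusion~\cite{yildiakrs24b}. Prescribed-time designs for scalar maps with delays or distributed actuators are given in~\cite{yilkrs24,esppovkrs25}. The limitations in~\cite{aal26} are expressed through the gain and growth of the feedback. We are not aware of a necessary and sufficient condition on the plant, and we ask:
\begin{itemize}
\item \textit{Through which plants can every exponentially stable algorithm be converted into a fixed-time one?}
\end{itemize}

We answer this question for known stable linear plants that start at rest, with noise-free measurements and $n\ge2$. The answer is an integral condition on the frequency response, stronger than the Paley--Wiener condition for causality. Necessity needs only first-order roll-off and applies to nonlinear, time-varying, infinite-dimensional, and randomized controllers. Sufficiency needs, in addition, a right inverse of controlled growth. Both belong to a more general result: a two-sided estimate of the optimal convergence time in terms of the accuracy, the dimension, and the frequency response. This estimate also shows when time rescaling is enough and when the settling time must grow with the dimension.

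Several of our tools are classical. The mollifier is Ingham's~\cite{ing34}, and inverting a plant along a very smooth reference is the basis of flatness-based motion planning~\cite{larmarrou00}. Waiting for the plant between iterations is standard in sampled-data extremum seeking~\cite{teepop01}. Letting the error decay outrun the control cost on shrinking intervals comes from null controllability~\cite{lebrob95,corngu17}. Hiding a minimizer in nested regions is the method of oracle lower bounds~\cite{nemyud83}.

Section~\ref{sec.back} introduces the model and derives the estimates on the plant. Section~\ref{sec.main} contains the theorems and their proofs. Applications and examples follow in Sections~\ref{sec.app} and~\ref{sec.ex}, and Section~\ref{sec.conc} lists what remains open.

\section{Problem formulation and background}\label{sec.back}

We write $\norm{\cdot}$ for Euclidean and induced norms, $\norm{\cdot}_2$ and $\norm{\cdot}_\infty$ for signal norms on $[0,\infty)$, $\hat u$ for the Laplace transform, and $\cB(z,r)$ for a closed ball.

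\subsection{Exponentially stable algorithms}

For $K\ge2$, let $\cF_K$ be the set of $K$-Lipschitz fields $F$: $\R^n\to\R^n$ with an equilibrium $\xs$ such that all solutions of~\eqref{eq.alg} satisfy
\[
\norm{x(t)-\xs}\le K\rme^{-t/K}\norm{x(0)-\xs}.
\]
Every globally Lipschitz, globally exponentially stable field belongs to some $\cF_K$.

\begin{lemma}\label{lem.alg}
There are $m_K,\eta_K>0$ and an integer $N_K$, depending only on $K$, such that every $F\in\cF_K$ satisfies $\norm{F(x)}\ge m_K\norm{x-\xs}$, and $N_K$ Euler steps $x\mapsto x+\eta_KF(x)$ at least halve the distance to $\xs$.
\end{lemma}

\begin{proof}
Let $t_*=K\log(4K)$ and $d=\norm{x(0)-\xs}$, so that $\norm{x(t_*)-\xs}\le d/4$ along~\eqref{eq.alg}. Gr\"onwall's inequality gives $\norm{F(x(t))}\le\rme^{Kt}\norm{F(x(0))}$. Hence $3d/4\le t_*\rme^{Kt_*}\norm{F(x(0))}$, which is the first claim. Since $\norm{\ddot x}\le K^3d$ almost everywhere, $N$ Euler steps of size $t_*/N$ end within $K^3t_*^2\rme^{Kt_*}d/N$ of $x(t_*)$. This is at most $d/4$ for large $N$.
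\end{proof}

\subsection{Plants and controllers}

From now on, $x$ is the output of a plant at rest at $x_0$,
\begin{equation}\label{eq.plant}
x(t)=x_0+\int_0^th(t-t')u(t')\,\rmd t',
\end{equation}
where $h$: $[0,\infty)\to\R^{n\times n_u}$ is integrable and $H=\hat h$. We call $h*u$ the response to $u$.

\begin{assumption}\label{as.1}
$H(s)=\rme^{-\tau s}H_0(s)$, where $\tau\ge0$, $H_0\not\equiv0$, and $\norm{H_0(s)}\le1/|1+s|$ for $\mathrm{Re}\,s\ge0$.
\end{assumption}

Any other constant in the numerator can be absorbed into the input. The \textit{attenuation} of the plant is
\[
\Lambda(\omega):=-\log\,\sup_{|\nu|\ge\omega}\norm{H(\rmi\nu)}.
\]
It is nondecreasing, and $\rme^{\Lambda(\omega)}\ge|1+\rmi\omega|$.

\begin{assumption}\label{as.2}
$H_0(s)G(s)=p(s)I$ for a real polynomial $p$ with $p(0)=1$ and a matrix function $G$. The function $G$ is analytic for $\mathrm{Re}\,s>0$, continuous for $\mathrm{Re}\,s\ge0$, real for real $s$, and H\"older continuous at $0$. Moreover, $\log^+\norm{G(s)}=o(|s|)$ as $|s|\to\infty$, and $\norm{G(\rmi\nu)}\le C\rme^{q\Lambda(|\nu|)}$ for some $C,q>0$.
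\end{assumption}

Assumption~\ref{as.2} is used only to construct controllers. It allows finitely many right-half-plane zeros, and we verify it for several classes in Sections~\ref{sec.app} and~\ref{sec.ex}.

We call the plant \textit{decoupled} if $H$ is a fixed scalar transfer function times $I_n$. Positive constants $c$ and $C$ depend only on the plant, $C_K$ depends also on $K$, and their values may change between occurrences. For decoupled plants they do not depend on $n$.

A \textit{controller} assigns to $x_0$ and $F$ a locally square integrable input, subject to one restriction. If $\tilde F=F$ on a neighborhood of the path $x([0,t])$ produced with $F$, then the inputs for $F$ and $\tilde F$ agree on $[0,t]$. The controller may use the plant model and an independent random seed, and all maps are assumed measurable. This covers every well-posed causal feedback from $x(t)$ and $F(x(t))$.

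\subsection{Bandwidth and latency}

We use three facts about a function $\Psi$ that is analytic in the open right half-plane and continuous in its closure~\cite[Ch.~III]{koo88}. If $\Psi\not\equiv0$ is bounded, then $\log|\Psi(\rmi\nu)|/(1+\nu^2)$ is integrable (Paley--Wiener), and $\log|\Psi|$ is at most the Poisson integral of its boundary values. If $\log^+|\Psi(s)|=o(|s|)$, then a bound for $|\Psi|$ on the imaginary axis holds in the whole half-plane (Phragm\'en--Lindel\"of). For matrix functions, we apply these facts to $v_1^*\Psi v_2$ with unit vectors $v_1$ and $v_2$.

By the first fact, $\Lambda$ is finite and $\int_1^\infty\Lambda(\omega)\omega^{-2}\rmd\omega<\infty$. For $b\ge1$, define the \textit{bandwidth} and the \textit{latency} at precision $\rme^{-b}$ by
\begin{align*}
\Omega(b)&:=\min\{\omega\ge2:\ \Lambda(\omega)\ge b\},\\
\ell(b)&:=\tau+\int_{\Omega(b)}^\infty\frac{\Lambda(\omega)}{\omega^2}\,\rmd\omega.
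\end{align*}
Then $\Omega$ is nondecreasing, $\ell$ is nonincreasing, and
\begin{equation}\label{eq.basic}
\Omega(b)\ell(b)\ge b,\qquad b/\ell(1)\le\Omega(b)\le\rme^b.
\end{equation}
The convergence time will be governed by
\[
\Theta_n(B):=\int_1^B\vartheta_n(b)\,\rmd b,\quad
\vartheta_n(b):=\frac{\ell(b)}{1+n^{-1}\log\Omega(b)}.
\]
Note that $\vartheta_n$ is nonincreasing.

\begin{lemma}\label{lem.int}
Under Assumption~\ref{as.1}, $\Theta_n(\infty)<\infty$ if and only if
\begin{equation}\label{eq.A}
\tau=0\quad\text{and}\quad\int_2^\infty\frac{\Lambda^2(\omega)}{\omega^2\log\omega}\,\rmd\omega<\infty,
\end{equation}
and $\int_1^\infty\ell(b)\,\rmd b<\infty$ if and only if
\begin{equation}\label{eq.B}
\tau=0\quad\text{and}\quad\int_2^\infty\frac{\Lambda^2(\omega)}{\omega^2}\,\rmd\omega<\infty.
\end{equation}
\end{lemma}

\begin{proof}
If $\tau>0$, both quantities are infinite by~\eqref{eq.basic}. Let $\tau=0$. For $\omega\ge2$, we have $\Omega(b)\le\omega$ exactly when $b\le\Lambda(\omega)$. Thus $\int_1^\infty\ell\,\rmd b=\int_2^\infty\Lambda(\Lambda-1)_+\,\omega^{-2}\rmd\omega$, which gives the second claim.

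Similarly, $\Theta_n(\infty)$ is finite exactly when $\int_2^\infty\Lambda J\omega^{-2}\rmd\omega$ is, where $J(\omega)=\int_{1\le b\le\Lambda(\omega)}\rmd b/\log\Omega(b)$. For large $\omega$, splitting at $b=\omega^{1/4}$ and using~\eqref{eq.basic} yields
\[
\frac{\Lambda-1}{\log\omega}\le J\le\frac{\omega^{1/4}}{\log2}+\frac{5\Lambda}{\log\omega}.
\]
So $J$ is comparable to $\Lambda/\log\omega$ wherever $\Lambda\ge\omega^{1/3}$. Elsewhere both integrands are $O(\omega^{-4/3})$, since $J\le\Lambda/\log2$.
\end{proof}

The next lemma limits what any input can do within one latency.

\begin{lemma}\label{lem.lim}
Let Assumption~\ref{as.1} hold, let $b\ge1$, $\Omega=\Omega(b)$, and $\ell=\ell(b)$, and let $y=h*u$ with $\norm u_2\le E$. Then
\begin{itemize}
\item[(i)] $\norm{y(t)}\le E\rme^{-b/32}$ for $0\le t\le\ell/32$;
\item[(ii)] on every interval of length $\ell$, $y$ is within $2E\rme^{-b/4}$ of a polynomial curve of degree at most $8\Omega\ell$;
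\item[(iii)] $\norm{\dot y}_2\le E$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\int_\R(1+\nu^2)^{-3/4}\rmd\nu\le2\pi$, the Cauchy--Schwarz inequality and Plancherel's theorem give, for $\sigma\ge0$ and measurable $S\subset\R$,
\begin{equation}\label{eq.cs}
\frac1{2\pi}\int_S\norm{\hat y(\sigma+\rmi\nu)}\,\rmd\nu\le E\sup_{\nu\in S}\norm{H(\sigma+\rmi\nu)}^{1/4}.
\end{equation}

(i) The Poisson mass of an interval centered at $0$ is largest when the kernel is centered at $0$. Hence the Poisson integral of $\Lambda(|\cdot|)$ at $\Omega+\rmi\nu$ is smallest for $\nu=0$, and
\[
-\log\norm{H(\Omega+\rmi\nu)}\ge\Omega\tau+\frac2\pi\int_\Omega^\infty\frac{\Omega\,\Lambda(\omega)}{\Omega^2+\omega^2}\,\rmd\omega\ge\frac{\Omega\ell}4.
\]
Laplace inversion on $\mathrm{Re}\,s=\Omega$ and~\eqref{eq.cs} give $\norm{y(t)}\le E\rme^{\Omega t-\Omega\ell/16}$. Now use $\Omega\ell\ge b$.

(ii) By~\eqref{eq.cs}, frequencies $|\nu|\ge\Omega$ contribute at most $E\rme^{-b/4}$ to $y$, and the $d$th derivative of the remaining part is bounded by $E\Omega^d$. For $d=\lceil8\Omega\ell\rceil$, its Taylor polynomial of degree $d-1$ has error at most $E(\Omega\ell)^d/d!\le E(\rme/8)^d\le E\rme^{-b}$.

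(iii) This follows from $\norm{\nu H(\rmi\nu)}\le1$.
\end{proof}

Conversely, a few latencies suffice to move the output or to scan a ball.

\begin{lemma}\label{lem.man}
Under Assumptions~\ref{as.1} and~\ref{as.2}, there is a constant $C_0\ge1$ with the following properties. Let $b\ge1$, $\Omega=\Omega(b)$, $\ell=\ell(b)$, and $D=\Omega\ell$.
\begin{itemize}
\item[(i)] \textit{Move.} For every $\Delta\in\R^n$, some input with $\norm u_\infty\le\rme^{C_0b}\norm\Delta$ has response $\Delta$ for all $t\ge C_0\ell$.
\item[(ii)] \textit{Scan.} For every $r\ge0$, some input with $\norm u_\infty\le\rme^{C_0b}r$ has response $0$ for all $t\ge C_0\ell$, and the part of its response that lies in $\cB(0,r)$ passes within $C_0D^{-1/(4n)}r$ of every point of this ball.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Q=q+1$. For each $j\ge0$, take $\lceil Q\Lambda(2^{j+1}\Omega)\rceil$ random variables uniform on $[0,6/(2^j\Omega)]$, all independent. Let $\phi$ be the law of their total and let $\Phi=\hat\phi$. The widths of the intervals add up to at most
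\[
12Q\sum_{j\ge0}\frac{\Lambda(2^{j+1}\Omega)}{2^j\Omega}\le48Q\ell.
\]
Thus $\phi$ is supported in $[0,48Q\ell]$, and its variance is at most $24Q\ell/\Omega$. For $|\nu|\ge2^j\Omega$, each variable of group $j$ contributes a factor of modulus at most $1/3$ to $\Phi(\rmi\nu)$. Hence $|\Phi(\rmi\nu)|\le\rme^{-Q\Lambda(|\nu|)}$ for $|\nu|\ge\Omega$. For $|\nu|<\Omega$, we have $\Lambda(|\nu|)\le b+\Lambda(2)$. Therefore
\[
\norm{G(s)\Phi(s)}\le\rme^{Cb}/|1+s|
\]
on the imaginary axis and, by Phragm\'en--Lindel\"of, in the right half-plane.

It follows that $G\Phi/s$ is the transform of a real continuous function $\psi$ that vanishes for $t\le0$. Let $\alpha\in(0,1]$ be a H\"older exponent of $G$ at $0$. The function $G\Phi/s-G(0)/(s(1+s))$ is bounded by $C|s|^{\alpha-1}$ for $|s|\le1$ and by $\rme^{Cb}|s|^{-2}$ for $|s|\ge1$. Inverting it on $\mathrm{Re}\,s=\sigma$ and letting $\sigma\downarrow0$ gives $\norm\psi_\infty\le\rme^{Cb}$.

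For a causal signal $v$ of total variation $V$, the input $u=\psi*\rmd v$ therefore satisfies $\norm u_\infty\le\rme^{Cb}V$, and its response has transform $\rme^{-\tau s}p\Phi\hat v$. Taking $v$ to be a step of size $\Delta$ proves (i), because $p(0)=1$.

For (ii), the volume bound on nets gives $N\le D^{1/4}$ points that form a $3D^{-1/(4n)}r$-net of $\cB(0,r)$. Let $\delta=96Q\ell$. Let $w$ run at constant speed during $[0,\delta/2]$ along a polygon from $0$ through these points and back, and let $w=0$ at other times. Its length is at most $2Nr$. Define
\[
\Pi(s)=\prod_{p(\zeta)=0}\big(1-\rme^{-(s-\zeta)\delta}\big),
\]
with roots repeated by multiplicity. Each factor divided by $s-\zeta$ is the transform of $\rme^{\zeta t}$ restricted to $[0,\delta]$. So $\Pi/p$ is the transform of a real measure of total variation at most $C$.

Choose $\hat v=\Pi\hat w/p$. Then $V\le CNr\le\rme^{Cb}r$ by~\eqref{eq.basic}. Apart from the delay $\tau$, the response equals $\phi*w$ on $[0,\delta]$, followed by $\deg p$ scaled copies of this signal, and then vanishes. By convexity, $\phi*w$ stays in $\cB(0,r)$. If $\bar t$ is the mean of $\phi$, then
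\[
\norm{(\phi*w)(t+\bar t)-w(t)}\le\frac{4Nr}\delta\sqrt{\frac{24Q\ell}\Omega}\le CD^{-1/4}r,
\]
which proves (ii).
\end{proof}

\section{Main results}\label{sec.main}

Theorems~\ref{thm.suf} and~\ref{thm.nec} show that, under Assumptions~\ref{as.1} and~\ref{as.2} and for $n\ge2$, exponential convergence can always be converted into fixed-time convergence \textit{if and only if}~\eqref{eq.A} holds. Theorem~\ref{thm.time} then identifies $\Theta_n$ as the optimal convergence time up to constants, whether or not~\eqref{eq.A} holds.

\begin{theorem}\label{thm.suf}
Let Assumptions~\ref{as.1} and~\ref{as.2} and condition~\eqref{eq.A} hold. For every $T>0$, there is a single controller such that, for all $K\ge2$, $F\in\cF_K$, and $x_0\in\R^n$,
\begin{equation}\label{eq.goal}
x(t)=\xs~~\forall\,t\ge T,\qquad\norm u_\infty\le C_{K,T}\norm{x_0-\xs}.
\end{equation}
If~\eqref{eq.B} holds, the controller can be taken to move the output through Euler iterates of~\eqref{eq.alg}, with step sizes and durations fixed in advance. If the plant is also decoupled, this schedule and $C_{K,T}$ do not depend on $n$.
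\end{theorem}

\begin{proof}
The input is a sum of time-shifted inputs from Lemma~\ref{lem.man}. Each starts once the response to its predecessor has become constant. By linearity, each maneuver then acts relative to the output $z$ at its start. We call $\norm{z-\xs}$ the error.

\textit{Rounds.} Fix $K$ and $b$, and let $\ell$ and $D$ be as in Lemma~\ref{lem.man}. Suppose first that $D^{1/(8n)}\ge\rme\,C_0(K/m_K)^2$. Scan $\cB(z,r)$ with $r=\norm{F(z)}/m_K$. Then move to the first point $z^+$ that minimizes the measured $\norm F$ over the part of the path in this ball. If $F\in\cF_K$, then $\xs\in\cB(z,r)$, so
\[
m_K\norm{z^+-\xs}\le\norm{F(z^+)}\le KC_0D^{-1/(4n)}r.
\]
Since $r\le(K/m_K)\norm{z-\xs}$, the error is multiplied by at most $\rme^{-1}D^{-1/(8n)}$. In the opposite case $D^{1/(8n)}\le C_K$, and Lemma~\ref{lem.alg} gives the same factor with at most $C_K$ Euler steps, each executed as a move.

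We call either procedure a round. It lasts at most $C_K\ell$, and the sup norms of its inputs add up to at most $C_K\rme^{C_0b}$ times its initial error.

\textit{Levels.} A level with parameters $(K,b)$ consists of
\[
\left\lceil\frac{(2C_0+1)b}{1+\log D/(8n)}\right\rceil
\]
rounds. For $F\in\cF_K$, it multiplies the error by at most $\rme^{-(2C_0+1)b}$. The errors decay geometrically, so the sup norms of all its inputs add up to at most $C_K\rme^{C_0b}$ times its initial error.

By~\eqref{eq.basic}, $\log D\le Cb$. The ceiling therefore costs only a constant factor, and the level lasts at most $C_Kb\ell/(1+n^{-1}\log D)$. If $\ell\ge b^{-2}$, then $\Omega(b)\le Db^2\le D^3$. Otherwise $b\ell<1/b$. In both cases the duration is at most
\begin{equation}\label{eq.dur}
C_K\big(b\,\vartheta_n(b)+1/b\big).
\end{equation}

\textit{The controller.} By Lemma~\ref{lem.int} and the monotonicity of $\vartheta_n$, the numbers $a_j=2^j\vartheta_n(2^j)+2^{-j}$ are summable. Fix $C_K$ so that it serves in both the duration and the input bounds of a level. Choose integers $K_j\uparrow\infty$ so slowly that $\sum_jC_{K_j}a_j<\infty$. In particular, $C_{K_j}=O(2^j)$. Choose $j_0$ such that $\sum_{j\ge j_0}C_{K_j}a_j\le T$, and run the levels $(K_j,2^j)$ for $j\ge j_0$. All of them end by time $T$.

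Let $F\in\cF_K$. Only finitely many levels have $K_j<K$. They contain finitely many maneuvers, each of size at most a constant times $\norm{F(z)}$. Their inputs and final error are thus at most $C_{K,T}\norm{x_0-\xs}$, and so are the inputs of the next level.

Once $K_j\ge K$, level $j$ multiplies the error by at most $\rme^{-(2C_0+1)2^j}$. The inputs of level $j+1$ then add up to at most
\[
C_{K_{j+1}}\rme^{-2^j}C_{K,T}\norm{x_0-\xs}.
\]
These bounds are summable, so the series defining $u$ converges uniformly and satisfies the bound in~\eqref{eq.goal}. For $t\ge T$, every scan contributes $0$ to the output and every move contributes its displacement. Hence $x(t)$ is the limit of the points $z$, which is $\xs$.

Under~\eqref{eq.B}, let a level consist instead of $2N_K\lceil(2C_0+1)b\rceil$ Euler steps. It satisfies the same error and input bounds and lasts at most $C_Kb\,\ell(b)$. By Lemma~\ref{lem.int}, the argument applies with $a_j=2^j\ell(2^j)+2^{-j}$. For decoupled plants, nothing in it now depends on $n$.
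\end{proof}

The converse does not require Assumption~\ref{as.2}. It excludes even passing through the solution once.

\begin{theorem}\label{thm.nec}
Let Assumption~\ref{as.1} hold, let $n\ge2$ and $x_0=0$, and suppose that~\eqref{eq.A} fails. There is a random cost $f$, which is $1/2$-strongly convex with a $3/2$-Lipschitz gradient and minimizer $\norm\xs\le1$, such that every controller applied to $F=-\nabla f\in\cF_2$ satisfies
\[
\mathbb P\big(x(t)=\xs\text{ for some }t\ge0\big)=0.
\]
\end{theorem}

\begin{proof}
We use the failure of~\eqref{eq.A} only in the last step.

\textit{The cost.} Fix a smooth function $\chi$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Fix $\gamma\in(0,1/4]$ so small that the Hessian of $x\mapsto v^Tx\,\chi(\norm x)$ has norm at most $1/2$ whenever $\norm v\le\gamma$. The choice is independent of $n$. Let $b_0=\log(16/\gamma)$ and define
\begin{gather*}
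r_k=\rme^{-b_k},\quad\beta_k=512\,b_k,\quad P_k=\min\{\Omega(\beta_k),\rme^{2b_k}\},\\
b_{k+1}=b_k+b_0+\frac{3\log P_k}{n-1}.
\end{gather*}
Then $b_k\ge k+1$ and $b_{k+1}\le8b_k$, and~\eqref{eq.basic} gives $P_k\ge c(k+1)$.

Fix $z_0$ with $\norm{z_0}=1/2$, and successively draw $z_{k+1}$ uniformly from $\cB(z_k,\gamma r_k)$. The ball $\cB(z_{k+1},2r_{k+1})$ lies in the interior of $\cB(z_k,r_k/2)$. Set $f_0(x)=\frac12\norm{x-z_0}^2$ and
\[
f_{k+1}(x)=f_k(x)-(z_{k+1}-z_k)^T(x-z_k)\,\chi\Big(\frac{\norm{x-z_k}}{r_k}\Big).
\]
By induction, $\nabla f_k(x)=x-z_k$ on $\cB(z_k,r_k)$. The Hessians of the increments have norm at most $1/2$ and are supported in the disjoint annuli $r_k/2\le\norm{x-z_k}\le r_k$. Hence $\norm{\nabla^2f_k-I}\le1/2$.

The increments and their gradients are $O(r_k)$. Thus $f_k$ and $\nabla f_k$ converge uniformly, and the limit $f$ has the stated properties. Its minimizer $\xs=\lim z_k$ lies in every $\cB(z_k,r_k)$, and $f=f_k$ outside that ball.

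\textit{The schedule.} Fix $E\ge1$. Switching the input off once its $L^2$ norm reaches $E$ yields another controller, so we first assume $\norm u_2\le E$. Take $k_0\ge1$ with $\rme^{b_{k_0}}\ge2E$. Then
\begin{equation}\label{eq.small}
2E\rme^{-\beta_k/32}\le\rme^{-15b_k}\le r_{k+1},\qquad k\ge k_0.
\end{equation}
Set $t_{k_0}=0$ and $t_{k+1}=t_k+\ell(\beta_k)/32$. Apply the input that the controller produces for $f_k$ on $[0,t_k]$, followed by zero, and let $\Gamma_k$ be the output path during $[t_k,t_{k+1}]$. It depends only on $z_0,\dots,z_k$ and the seed. We claim that, conditionally on these,
\begin{equation}\label{eq.miss}
\mathbb P\big(\mathrm{dist}(z_{k+1},\Gamma_k)\le3r_{k+1}\big)\le CP_k^{-2}.
\end{equation}

\textit{Proof of the claim.} Let $\rho=\gamma r_k$ and $\delta=4r_{k+1}$, so that $2\delta/\rho=\frac12P_k^{-3/(n-1)}$. If $P_k=\rme^{2b_k}$, let $\Gamma=\Gamma_k$. By Lemma~\ref{lem.lim}(iii), its length is at most $CE\le CP_k\rho$.

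Otherwise $P_k=\Omega(\beta_k)$. By Lemma~\ref{lem.lim}(ii) and~\eqref{eq.small}, $\Gamma_k$ is within $r_{k+1}$ of a polynomial curve of degree $d\le CP_k$. Let $\Gamma$ be the part of this curve in $\cB(z_k,2\rho)$. It consists of at most $2d+1$ arcs. Each nonconstant coordinate takes every value at most $d$ times, so the total length of the arcs is at most $4nd\rho$.

In both cases, $\Gamma$ is covered by at most $CnP_k\rho/\delta$ balls of radius $\delta$, and the event in~\eqref{eq.miss} puts $z_{k+1}$ within $\delta$ of $\Gamma$. Comparing volumes bounds its probability by
\[
CnP_k\,\frac\rho\delta\Big(\frac{2\delta}\rho\Big)^n=2Cn\,2^{1-n}P_k^{-2}.
\]
Since $n2^{1-n}\le1$, this proves~\eqref{eq.miss}.

\textit{The output avoids the balls.} There is a constant $C_1$ such that, with probability at least $1-C_1/k_0$, none of the events in~\eqref{eq.miss} occurs for $k\ge k_0$. In that case we show by induction that the output for $f$ avoids $\cB(z_k,2r_k)$ on $[0,t_k]$.

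This holds for $k=k_0$, since $0\notin\cB(z_0,2r_0)$. If it holds for $k$, then $f=f_k$ near the path, so the inputs for $f$ and $f_k$ agree on $[0,t_k]$. By Lemma~\ref{lem.lim}(i) and~\eqref{eq.small}, the input applied after $t_k$ displaces the output from $\Gamma_k$ by at most $r_{k+1}$ until time $t_{k+1}$. The output therefore avoids $\cB(z_{k+1},2r_{k+1})$ on $[t_k,t_{k+1}]$, and it avoids this ball earlier by nesting. Consequently, with probability at least $1-C_1/k_0$,
\begin{equation}\label{eq.far}
\norm{x(t)-\xs}>\rme^{-b_k}\quad\forall\,k\ge k_0,\ t\in[0,t_k].
\end{equation}
Moreover, $\beta_{k+1}-\beta_k\le C(1+n^{-1}\log\Omega(\beta_k))$. Hence $t_{k+1}-t_k\ge c\,\vartheta_n(\beta_k)(\beta_{k+1}-\beta_k)$, and monotonicity gives
\begin{equation}\label{eq.tk}
t_k\ge c\,\big(\Theta_n(\beta_k)-\Theta_n(\beta_{k_0})\big).
\end{equation}

\textit{Conclusion.} If~\eqref{eq.A} fails, then $t_k\to\infty$ by Lemma~\ref{lem.int}. The probability of ever reaching $\xs$ is then at most $C_1/k_0$. Since $k_0$ can be arbitrarily large and the law of $f$ does not depend on it, this probability is zero. Finally, if an arbitrary controller reaches $\xs$, then so does its truncation at some integer $E$. A countable union completes the proof.
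\end{proof}

We next quantify both theorems. Given $K\ge2$ and $U>0$, let $T_n(\epsilon)$ be the infimum of times $T$ for which some deterministic controller guarantees
\[
\norm u_\infty\le U,\qquad\norm{x(t)-\xs}\le\epsilon\quad\forall\,t\ge T,
\]
whenever $F\in\cF_K$ and $\norm{x_0-\xs}\le1$. In particular, $T_n(0)\in[0,\infty]$ is the optimal settling time.

\begin{theorem}\label{thm.time}
Let Assumptions~\ref{as.1} and~\ref{as.2} hold, and let $n\ge2$ and $K\ge2$. There is $U_0$ such that, for every $U\ge U_0$, there is $M\ge1$ with
\begin{equation}\label{eq.time}
\frac{1+\Theta_n(B)}M\le1+T_n(\epsilon)\le M\big(1+\Theta_n(B)\big)
\end{equation}
for all $\epsilon\in[0,1/\rme]$, where $B=\log(1/\epsilon)\in[1,\infty]$. For decoupled plants, $U_0$ and $M$ do not depend on $n$, and $\sup_nT_n(0)<\infty$ if and only if~\eqref{eq.B} holds.
\end{theorem}

\begin{proof}
For the upper bound, let $\epsilon>0$ and choose $J$ with $B\le2^J<2B$. Run the levels $(K,2^j)$, $0\le j\le J$, from the proof of Theorem~\ref{thm.suf}; their construction did not use~\eqref{eq.A}. The output then rests within $\rme^{-2^J}\le\epsilon$ of $\xs$. The input is bounded by $U_0=C_K(\rme^{C_0}+\sum_j\rme^{-2^j})$. By~\eqref{eq.dur} and the monotonicity of $\vartheta_n$, the duration is at most $C_K(1+\Theta_n(2B))$, and $\Theta_n(2B)\le2\Theta_n(B)+\ell(1)$. For $\epsilon=0$ and $\Theta_n(\infty)<\infty$, run all levels.

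For the lower bound, constants may depend on $U$. Let a controller achieve accuracy $\epsilon>0$ at time $T$. Truncation at $E=1+U\sqrt T$ leaves it unchanged on $[0,T]$. In the proof of Theorem~\ref{thm.nec}, take the least $k_0\ge2C_1$ with $\rme^{b_{k_0}}\ge2E$. Then~\eqref{eq.far} holds for some cost. Since $b_{k+1}\le8b_k$, we have $b_{k_0}\le C+8\log(2E)$, and thus
\[
\Theta_n(\beta_{k_0})\le\ell(1)\beta_{k_0}\le C(1+T).
\]
If $B<b_{k_0}$, this already bounds $\Theta_n(B)$. Otherwise, choose $k\ge k_0$ with $b_k\le B<b_{k+1}\le\beta_k$. Then~\eqref{eq.far} forces $T>t_k$, and~\eqref{eq.tk} gives $\Theta_n(B)\le C(1+T)$. The case $\epsilon=0$ follows from $T_n(0)\ge T_n(\epsilon)$.

The last claim follows from Lemma~\ref{lem.int}, since $\Theta_n(\infty)$ increases to $\int_1^\infty\ell(b)\,\rmd b$ as $n\to\infty$.
\end{proof}

\begin{remark}
The setting of~\cite{ozajov24} corresponds to $H(s)=I/(1+s)$, for which the input can assign $\dot x$ freely. For general plants, integrability of $h$ and~\eqref{eq.goal} bound $\sup_t\norm{x(t)-\xs}$ by a multiple of $\norm{x_0-\xs}$. This is Lyapunov stability with respect to initial conditions at rest. Like~\eqref{eq.scaled}, the controller in Theorem~\ref{thm.suf} needs no parameter of $F$. Unlike~\eqref{eq.scaled}, it is time-varying and has memory.
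\end{remark}

\begin{remark}
The lower bounds remain valid if the controller also measures $f$ and its derivatives at the output, because $f=f_k$ near the path. They concern the full Lipschitz class. They make no claim about smaller classes, such as quadratic costs.
\end{remark}

In summary, at precision $\rme^{-b}$ the plant takes a time of order $\ell(b)$ to react to a measurement. The original algorithm gains a constant number of digits per reaction. Scanning adds a number of order $n^{-1}\log\Omega(b)$, and no controller improves on the resulting total time by more than constants.

\section{Application to optimization}\label{sec.app}

\subsection{Finite-dimensional plants}

For rational plants, neither the relative degree nor nonminimum-phase zeros are an obstacle.

\begin{corollary}\label{cor.rat}
Let $H$ be rational, stable, and strictly proper, and let $H(0)$ have full row rank. For every $T>0$, one schedule of Euler steps achieves~\eqref{eq.goal} for all $K\ge2$ and $F\in\cF_K$.
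\end{corollary}

\begin{proof}
Assumption~\ref{as.1} holds after scaling the input. Choose a real matrix $W$ with $H(0)W=I$. The rational matrix $(HW)^{-1}$ has no pole at $0$, so it has a common denominator $p$ with $p(0)=1$. The polynomial matrix $G=pW(HW)^{-1}$ satisfies Assumption~\ref{as.2}, because $\rme^{\Lambda(\omega)}\ge|1+\rmi\omega|$. Since $\Lambda(\omega)=O(\log\omega)$, condition~\eqref{eq.B} holds and Theorem~\ref{thm.suf} applies.
\end{proof}

\subsection{Composite problems}

Consider the problem
\begin{equation}\label{eq.comp}
\operatorname*{minimize}_x~f(x)+g(Ax).
\end{equation}
The proper closed convex function $g$ and the full-row-rank matrix $A$ are known. The cost $f$ is unknown and strongly convex, and its Lipschitz gradient is measured only at the output of~\eqref{eq.plant}.

\begin{corollary}
Let a decoupled plant satisfy Assumptions~\ref{as.1} and~\ref{as.2}, and let $n\ge2$. If~\eqref{eq.A} holds, then for every $T>0$ a controller independent of $f$ keeps the output at the solution of~\eqref{eq.comp} for all $t\ge T$, with a bounded input. If~\eqref{eq.A} fails, then already for $g=0$ no controller reaches the solution for every $f$.
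\end{corollary}

\begin{proof}
The primal-dual field of the proximal augmented Lagrangian~\cite{dhikhojov19} depends on $f$ only through $\nabla f(x)$. Under the stated hypotheses, it is globally Lipschitz and globally exponentially stable, and the primal part of its equilibrium solves~\eqref{eq.comp}; see~\cite[proof of Cor.~1]{ozajov24}. Simulate one copy of the scalar plant for each dual variable, and apply Theorem~\ref{thm.suf} to the enlarged plant. The converse is Theorem~\ref{thm.nec}.
\end{proof}

\section{Examples}\label{sec.ex}

We evaluate~\eqref{eq.time} for decoupled plants, with the input scaled to meet Assumption~\ref{as.1}. Here $\asymp$ denotes two-sided bounds with constants independent of $n$ and $\epsilon$, and estimates of $\Lambda$ refer to large $\omega$.

\subsubsection{Fractional attenuation}
Let $H(s)=\rme^{-s^\alpha}$ with $0<\alpha<1$. This is the transform of a one-sided stable density, and Assumption~\ref{as.2} holds with $p=1$ and $G=1/H$. We have $\Lambda\asymp\omega^\alpha$, $\Omega\asymp b^{1/\alpha}$, and $\ell\asymp b^{1-1/\alpha}$. Therefore
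\[
1+T_n(\epsilon)\asymp\begin{cases}
1,&\alpha<1/2,\\
1+n\log(1+n^{-1}\log B),&\alpha=1/2,\\
B^{2-1/\alpha}/(1+n^{-1}\log B),&\alpha>1/2.
\end{cases}
\]
Fixed-time convergence is possible exactly when $\alpha<1/2$.

\subsubsection{Cascades of lags}
Let $H(s)=\prod_{k\ge1}(1+\tau_ks)^{-1}$ with $\tau_k>0$ and $\sum_k\tau_k<\infty$. Its inverse is entire and $\log^+|1/H(s)|=o(|s|)$, so Assumption~\ref{as.2} holds. If $N(\nu)$ counts the indices with $\tau_k\nu\ge1$, then
\[
-\log|H(\rmi\omega)|=\int_0^\infty\frac{\omega^2N(\nu)}{\nu(\nu^2+\omega^2)}\,\rmd\nu.
\]
For $\tau_k\asymp k^{-2}\log^{-\beta}(k+1)$, this gives $\Lambda\asymp\omega^{1/2}\log^{-\beta/2}\omega$ and $\ell\asymp b^{-1}\log^{-\beta}(2b)$. Hence~\eqref{eq.A} holds exactly when $\beta>0$, and~\eqref{eq.B} holds exactly when $\beta>1$. In between,
\[
1+T_n(0)\asymp n^{1-\beta},\qquad0<\beta<1.
\]
For these plants, fixed-time convergence is possible in every dimension, but the settling time under a fixed input bound must grow with $n$. The heat-conducting rod, $H(s)=1/\cosh\sqrt s$, has $\beta=0$ and just fails~\eqref{eq.A}.

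\subsubsection{Delay}
For a scalar plant as in Corollary~\ref{cor.rat} followed by a fixed delay $\tau>0$, we have $\ell\asymp1$ and $\log\Omega\asymp b$. Thus $1+T_n(\epsilon)\asymp n\log(1+B/n)$.

\section{Conclusion}\label{sec.conc}

For known linear plants that start at rest and satisfy Assumptions~\ref{as.1} and~\ref{as.2}, with $n\ge2$, condition~\eqref{eq.A} decides whether every exponentially stable Lipschitz algorithm can be converted into a fixed-time one. For decoupled plants, condition~\eqref{eq.B} decides whether this can be done uniformly in the dimension, and time rescaling then suffices. Our constructions use an exact plant model and noise-free measurements. Their robustness, and the criterion for plants with infinitely many right-half-plane zeros, remain open.

\begin{thebibliography}{99}

\bibitem{cor06} J.~Cort\'es, ``Finite-time convergent gradient flows with applications to network consensus,'' \emph{Automatica}, vol.~42, no.~11, pp.~1993--2000, 2006.

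\bibitem{garpan21} K.~Garg and D.~Panagou, ``Fixed-time stable gradient flows: Applications to continuous-time optimization,'' \emph{IEEE Trans. Automat. Control}, vol.~66, no.~5, pp.~2002--2015, 2021.

\bibitem{ozajov24} I.~K. Ozaslan and M.~R. Jovanovi\'c, ``From exponential to finite/fixed-time stability: Applications to optimization,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2024, pp.~5944--5949, arXiv:2409.11713.

\bibitem{gar26} K.~Garg, ``Equivalence of finite- and fixed-time stability to asymptotic stability,'' arXiv:2603.22802, 2026.

\bibitem{hau24} A.~Hauswirth, Z.~He, S.~Bolognani, G.~Hug, and F.~D\"orfler, ``Optimization algorithms as robust feedback controllers,'' \emph{Annu. Rev. Control}, vol.~57, 2024.

\bibitem{tankrspov24} M.~Tang, M.~Krsti\'c, and J.~I. Poveda, ``On fixed-time stability for a class of singularly perturbed systems using composite Lyapunov functions,'' arXiv:2408.16905, 2024.

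\bibitem{povkrs21} J.~I. Poveda and M.~Krsti\'c, ``Nonsmooth extremum seeking control with user-prescribed fixed-time convergence,'' \emph{IEEE Trans. Automat. Control}, vol.~66, no.~12, pp.~6156--6163, 2021.

\bibitem{yildiakrs24a} C.~T. Yilmaz, M.~Diagne, and M.~Krsti\'c, ``Exponential and prescribed-time extremum seeking with unbiased convergence,'' arXiv:2401.00300.

\bibitem{yildiakrs24b} C.~T. Yilmaz, M.~Diagne, and M.~Krsti\'c, ``Unbiased extremum seeking for PDEs,'' arXiv:2403.16462, 2024.

\bibitem{yilkrs24} C.~T. Yilmaz and M.~Krsti\'c, ``Prescribed-time extremum seeking for delays and PDEs using chirpy probing,'' \emph{IEEE Trans. Automat. Control}, vol.~69, 2024.

\bibitem{esppovkrs25} N.~Espitia, J.~I. Poveda, and M.~Krsti\'c, ``Prescribed-time Newton extremum seeking using delays and time-periodic gains,'' arXiv:2502.05464, 2025.

\bibitem{aal26} O.~F. Abdel Aal, J.~Chen, J.~Viola, and Y.~Chen, ``Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs,'' arXiv:2610.17484, 2026.

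\bibitem{ing34} A.~E. Ingham, ``A note on Fourier transforms,'' \emph{J. London Math. Soc.}, vol.~9, pp.~29--32, 1934.

\bibitem{larmarrou00} B.~Laroche, P.~Martin, and P.~Rouchon, ``Motion planning for the heat equation,'' \emph{Int. J. Robust Nonlinear Control}, vol.~10, no.~8, pp.~629--643, 2000.

\bibitem{teepop01} A.~R. Teel and D.~Popovi\'c, ``Solving smooth and nonsmooth multivariable extremum seeking problems by the methods of nonlinear programming,'' in \emph{Proc. American Control Conf.}, 2001, pp.~2394--2399.

\bibitem{lebrob95} G.~Lebeau and L.~Robbiano, ``Contr\^ole exact de l'\'equation de la chaleur,'' \emph{Comm. Partial Differential Equations}, vol.~20, pp.~335--356, 1995.

\bibitem{corngu17} J.-M. Coron and H.-M. Nguyen, ``Null controllability and finite time stabilization for the heat equations with variable coefficients in space in one dimension via backstepping approach,'' \emph{Arch. Ration. Mech. Anal.}, vol.~225, pp.~993--1023, 2017.

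\bibitem{nemyud83} A.~S. Nemirovski and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{koo88} P.~Koosis, \emph{The Logarithmic Integral I}. Cambridge University Press, 1988.

\bibitem{dhikhojov19} N.~K. Dhingra, S.~Z. Khong, and M.~R. Jovanovi\'c, ``The proximal augmented Lagrangian method for nonsmooth composite optimization,'' \emph{IEEE Trans. Automat. Control}, vol.~64, no.~7, pp.~2861--2868, 2019.

\end{thebibliography}

\end{document}
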